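# Optimal Stepped Wedge Designs for Clusters of Unequal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clusters in a stepped wedge design (SWD) differ in size, the precision of the treatment estimate depends on which clusters follow which sequence. Matthews (2020) optimized an approximation to this precision, with the number of clusters on each sequence held fixed. This paper optimizes the precision itself, for arbitrary cluster sizes. For cluster-balanced designs the optimum is built from successive windows in the ordered list of sizes. Without restrictions it has a closed form, in which the largest clusters change treatment in the middle of the trial. In both cases an explicit allocation of whole clusters has efficiency at least $1-4p^2$, where $p$ is the proportion of individuals in the largest cluster, whatever the correlation or number of periods. The best cluster-balanced design always has efficiency at least $0.616\ldots$, and this constant is sharp. Guarantees are also given for closed cohorts, autocorrelated errors and arbitrary numbers of clusters per sequence.

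Key words: *Closed-cohort design; Cluster randomized trial; Optimal design; Stepped wedge design; Unequal cluster sizes.*

## 1 Introduction

A stepped wedge design compares a standard treatment A with a new treatment B by moving clusters from one to the other at staggered times. In its classic form there are $S$ sequences and $T=S+1$ periods, and sequence $\ell$ receives B in the last $\ell$ periods. Having recruited $C$ clusters, the investigator must decide which sequence each is to follow.

For clusters of equal size the problem is well understood under the model of Hussey and Hughes (2007). Lawrie et al. (2015) found that the inner sequences should receive equal shares of the clusters, and the two outer sequences larger shares. Girling and Hemming (2016) treated a wider class of layouts, and Li et al. (2018) the closed cohort. Watson et al. (2023) review these results and the available numerical methods.

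Less is known when sizes vary. Girling (2018) studied designs stratified by size, and Martin et al. (2019) used simulation to show how precision changes between randomizations. Harrison et al. (2020) gave algorithms for upper and lower bounds on power over randomizations. Pain and Singh (2026) optimize staircase designs in which a cluster size is attached to each sequence; they refer to a companion study of SWDs, which was not available for comparison.

The closest result is that of Matthews (2020). He approximated the precision by a function of $P$ and $K$, the vectors of proportions of individuals and of clusters on the sequences. For fixed symmetric $K$ this function is largest at

$$P_{\rm opt}=W\beta 1_S+\tfrac12(1-W\beta S)(1,0,\ldots,0,1)^T, \tag{1}$$

where $W\beta$ is a regression slope defined in Section 2. The accuracy of the approximation was assessed numerically, and (1) does not say which clusters should make up $P_{\rm opt}$. The problem with $K$ unrestricted was left unresolved, as was the case of autocorrelated errors.

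The aim here is to remove the approximation and solve both the restricted and the unrestricted problem. As is usual in optimal design, the optimum is first found over continuous weights. This bounds the precision of every real allocation, and allocations are then constructed which provably come close to the bound.

Section 2 gives an exact expression for the precision, and Section 3 derives the optimal designs. Sections 4 and 5 contain examples and practical points, Section 6 treats other error structures, and Section 7 is a discussion. Proofs are in the Appendices.

## 2 Expression for the variance of $\widehat\theta$

### 2.1 Model and designs

Cluster $i$ has $N_i$ individuals in each period, with $N_1\le\cdots\le N_C$. The outcome for individual $k$ in period $j$ is

$$Y_{ijk}=\beta_j+X_{ij}\theta+\alpha_i+\epsilon_{ijk}, \tag{2}$$

where $X_{ij}$ indicates treatment B. The terms $\alpha_i$ and $\epsilon_{ijk}$ are independent, with zero means and positive variances $\tau^2$ and $\sigma_e^2$. The period means of cluster $i$ have dispersion matrix $V_i=\tau^2J+N_i^{-1}\sigma_e^2I$, where $J$ is the $T\times T$ matrix of ones. Assume $S\ge3$.

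Let $\rho=\tau^2/(\tau^2+\sigma_e^2)$, $\lambda=(1-\rho)/\rho$ and $N=\sum N_i$. Following Matthews, put

$$p_i=\frac{N_i}{N},\qquad w_i=\frac{N_i}{\lambda+N_iT},\qquad q_i=p_iw_i,\qquad W=\sum_i q_i .$$

In (1), $W\beta$ is the least squares slope of $q_i$ on $p_i$.

A *design* is a non-negative $C\times S$ matrix $\pi$ with unit row sums, $\pi_{i\ell}$ being the share of cluster $i$ on sequence $\ell$. Its column sums $c_\ell$ are its *counts*. An *allocation* is a design whose entries are all 0 or 1.

Let $D_\ell\in\{0,1\}^T$ indicate the periods in which sequence $\ell$ receives B. Write $\Omega_i=\sigma_e^2V_i^{-1}/N=p_i(I-w_iJ)$ and define

$$\mathscr V(\pi)=\min_{m\in\mathbb R^T}\sum_{i,\ell}\pi_{i\ell}(D_\ell-m)^T\Omega_i(D_\ell-m). \tag{3}$$

The minimization eliminates the period effects from the information matrix. For an allocation, therefore, $\mathscr V=\sigma_e^2/\{N\operatorname{var}(\widehat\theta)\}$ exactly, where $\widehat\theta$ is the generalized least squares estimator. Efficiencies are ratios of values of $\mathscr V$.

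### 2.2 An exact decomposition

For $j\le\lceil S/2\rceil$, call the mirror-image sequences $j$ and $S+1-j$ *tier* $j$. A design is *symmetric* if $\pi_{i\ell}=\pi_{i,S+1-\ell}$ for all $i$ and $\ell$.

Throughout, $r$ ranges over the positive integers among $S-2,S-4,\ldots$. Let $x_{ir}$ be the share of cluster $i$ on the central $r$ sequences, and put

$$u_r=\sum_i p_ix_{ir},\qquad Q_r=\sum_i q_ix_{ir}.$$

Thus $u_r$ is the proportion of individuals on those sequences.

To measure asymmetry, let $g=1-WT>0$ and $v_i=p_i(1-Tw_i)/g$, so that $\sum v_i=1$. For $1\le j\le S-1$ define

$$d_j=\sum_i p_i\Big(\sum_{\ell>S-j}\pi_{i\ell}-\sum_{\ell\le j}\pi_{i\ell}\Big),$$

and define $e_j$ in the same way with $v_i$ in place of $p_i$. Note that $d_j=d_{S-j}$ and $e_j=e_{S-j}$. Appendix A shows that

$$\mathscr V=\Phi-\mathscr A,\qquad \Phi=\mathscr V_0+\sum_r\big(rQ_r-\tfrac12u_r^2\big), \tag{4}$$

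where $\mathscr V_0=\tfrac14(S-1)\{1-(S-1)W\}$ and

$$\mathscr A=\frac14\Big\{\sum_j d_j^2-\frac1T\Big(\sum_j d_j\Big)^2+\frac gT\Big(\sum_j e_j\Big)^2\Big\}\ge0. \tag{5}$$

Averaging a design with its mirror image leaves $\Phi$ unchanged and makes $\mathscr A$ zero. When the counts are symmetric or unrestricted, it is therefore enough to maximize $\Phi$.

## 3 Optimal and efficient designs

### 3.1 Cluster-balanced designs

Suppose that integer counts $c_\ell=c_{S+1-\ell}$ are prescribed. The *cluster-balanced* case is $c_\ell=C/S$.

Lay the clusters along $(0,C]$ in order of size, with cluster $i$ occupying $(i-1,i]$. Give tier 1 an interval of length $2c_1$, delete that interval, and close the gap. Give tier 2 an interval of length $2c_2$ in what remains, and continue until the innermost tier takes the remainder. All intervals are open on the left and closed on the right. The resulting symmetric design is called a *window design*.

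The regression slope in (1) will be replaced by the slope of the chord of $n\mapsto n^2/(\lambda+nT)$ between two sizes $a$ and $b$:

$$s(a,b)=\frac1T\left\{1-\frac{\lambda^2}{(\lambda+aT)(\lambda+bT)}\right\}. \tag{6}$$

Let $n_r$ be the number of clusters outside the central $r$ sequences. Write $u_r(t)$ and $Q_r(t)$ for the values obtained when those clusters occupy $(t,t+n_r]$. Let $t_r$ be the infimum of the $t\in(0,C-n_r]$ for which

$$u_r(t)\le r\,s\big(N_{\lceil t\rceil},N_{\lceil t\rceil+n_r}\big), \tag{7}$$

with $t_r=C-n_r$ if there is no such $t$.

**Theorem 1.** *Consider the designs with the prescribed symmetric counts.*

*(a) For every such design there is a window design with the same $u_r$, unique apart from exchanges between clusters of equal size. It is at least as precise as the original design for every $\rho$.*

*(b) The precision of this window design is a strictly concave function of $(u_r)$, and its maximizer gives an optimal design. Any other design is optimal if and only if it places the same amount of each cluster size in each tier and has $\mathscr A=0$.*

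*(c) Every design satisfies*

$$\mathscr V\le\mathscr V_0+\sum_r\big\{rQ_r(t_r)-\tfrac12u_r(t_r)^2\big\}. \tag{8}$$

*If the intervals $(t_r,t_r+n_r]$ are nested, as they always are for $S\le4$, the window design which they define attains the bound.*

The proof is in Appendix B. The design in (a) is found by sliding each window in turn until it holds the required number of individuals. This is the shadow construction of Beiglböck and Juillet (2016, Example 4.7 and Theorem 4.8), although a direct proof is given here. It reduces the problem to $\lfloor(S-1)/2\rfloor$ variables, however many clusters there are.

Formula (1) says that $u_r=rW\beta$. If there are only two cluster sizes the regression line is the chord, and equality in (7) recovers (1). With more sizes, $P$ and $K$ no longer determine the precision. The outer sequences should then receive clusters as similar in size as possible, so the inner sequences may receive both the smallest and the largest.

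### 3.2 Unrestricted allocations

Write $y_+=\max(y,0)$ and define

$$u_r^*=\max_{1\le i\le C}\ \min\{rw_i,\ p_i+p_{i+1}+\cdots+p_C\}. \tag{9}$$

**Theorem 2.** *Form the symmetric design which, for each $r$, fills the central $r$ sequences with the largest clusters until they hold a proportion $u_r^*$ of the individuals. This design is optimal among all designs, and its precision is*

$$\mathscr V^*=\mathscr V_0+\sum_r\Big\{\tfrac12(u_r^*)^2+\sum_ip_i(rw_i-u_r^*)_+\Big\}. \tag{10}$$

*The shortfall of any design is*

$$\mathscr V^*-\mathscr V=\mathscr A+\tfrac12\sum_r(u_r-u_r^*)^2+\sum_{r,i}p_i\big\{(1-x_{ir})(rw_i-u_r^*)_++x_{ir}(u_r^*-rw_i)_+\big\}. \tag{11}$$

The proof is in Appendix B. The three terms in (11) are non-negative. They are the costs of asymmetry, of incorrect proportions of individuals, and of misplaced clusters, and the optimal designs are those for which all three vanish.

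For equal sizes $u_r^*=rW$, which is the result of Lawrie et al. (2015). In general (9) shows that $u_r^*/r$ is non-increasing in $r$ and need not be constant. In contrast to (1), the inner sequences need not receive equal numbers of individuals.

### 3.3 Allocating whole clusters

An optimal window design is converted to an allocation as follows. Put cluster $i$ in the tier containing the point $i-\frac12$. If this is tier $j$, use sequence $j$ when $i$ is odd and sequence $S+1-j$ when $i$ is even.

**Theorem 3.** *Apply this rule to the optimum of Theorem 1, with $\delta=p_C-p_1$, or to that of Theorem 2, with $\delta=p_C$. Any prescribed counts are met exactly, and the loss in $\mathscr V$ is at most $\frac5{16}(S-1)(2-WT)\delta^2$. In the cluster-balanced and unrestricted cases, the efficiency relative to the corresponding optimum is at least*

$$1-\tfrac{15}{4}\delta^2. \tag{12}$$

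*In these two cases it remains at least $1-13\delta^2$ after interchanging the members of any collection of pairs $\{2h-1,2h\}$, each lying within a single tier.*

The proof is in Appendix C. If the largest size is a bounded multiple of the mean, the loss of efficiency is $O(C^{-2})$, uniformly in $S$ and $\rho$.

The order $\delta^2$ cannot be improved. When $\rho=0$, $\mathscr V=\sum_{j<S}F_j(1-F_j)$, where $F_j$ is the proportion of individuals on sequences $1,\ldots,j$. With an odd number of equal clusters, no allocation then has efficiency above $1-p_C^2$.

Also when $\rho=0$, an allocation attains $\mathscr V^*$ precisely when the sizes can be split into two sets with equal totals. Deciding this is NP-complete (Karp, 1972), so a simple exact rule for whole clusters is not to be expected.

### 3.4 The cost of balance and of stratification

Call a design *stratified* if all rows of $\pi$ are equal, so that every sequence has the same mixture of sizes and $P=K$. Then $Q_r=Wu_r$, and by (4) the best such design has $u_r=rW$. This is the solution given by Matthews for $P=K$.

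**Theorem 4.** *For all $S$, $\rho$ and cluster sizes, the best cluster-balanced design has $\mathscr V\ge E_1\mathscr V^*$ and the best stratified design has $\mathscr V\ge E_2\mathscr V^*$, where*

$$E_1=\min_{0\le\omega\le1}\frac{2-\omega}{3-3\omega^2+\omega^3}=0.616\ldots,\qquad E_2=\min_{0\le\omega\le1}\frac{3-3\omega+\omega^2}{3-3\omega^2+\omega^3}=0.730\ldots.$$

*Neither constant can be increased, even if $\mathscr V^*$ is replaced by the precision of the best allocation of whole clusters.*

The proof is in Appendix C. Matthews found that cluster balance cost little in his examples. Theorem 4 shows that it can inflate the variance by a factor approaching $1/E_1\approx1.62$, and no more. This extreme is approached with many sequences and very disparate sizes.

## 4 Some numerical results

### 4.1 An example with three sizes

Take $S=4$ and $\lambda=50$, with 18 clusters of size 2, 20 of size 10 and two of size 34. Then $W=0.1043$ and $W\beta=0.1537$. Table 1 shows three allocations.

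**Table 1.** Numbers of clusters of sizes (2, 10, 34) on each sequence.

| Allocation | Each of sequences 1, 4 | Each of sequences 2, 3 | Regression approximation | $\mathscr V$ |
|---|---|---|---|---|
| I | (3, 6, 1) | (6, 4, 0) | 0.5126 | 0.5147 |
| II | (0, 10, 0) | (9, 0, 1) | 0.5126 | 0.5338 |
| III | (9, 10, 0) | (0, 0, 1) | 0.5541 | 0.5594 |

Allocations I and II are cluster-balanced and have the same $P$ and $K$, so the approximation cannot separate them. Both exceed its maximum for cluster-balanced designs, which is 0.5132.

For allocation II, $u_2=0.342$ lies between $2s(2,10)=0.233$ and $2s(10,34)=0.355$. Hence $t_2=18$, and Theorem 1 shows that II is an optimal cluster-balanced allocation. Formula (9) gives $u_2^*=68/304$, so III is optimal without restriction.

### 4.2 The renal replacement therapy trial

This example from Matthews (2020) has $S=3$, $\lambda=9$ and sizes 2, 4, 4, 6, 6, 6. The cluster-balanced optimum has $u_1=s(4,6)=0.2255$ and $\mathscr V=0.3374$. The rule of Section 3.3 gives $(4,6;\,2,4;\,6,6)$, with $\mathscr V=0.3360$, which is the allocation he found by enumeration.

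Without restriction, $u_1^*=2/11$ and $\mathscr V^*=0.3455$. The rule gives $(2,4,6;\,6;\,4,6)$, with $\mathscr V=0.3426$. Both allocations are thus shown to be over 99% efficient without any search.

## 5 Some practical considerations

Theorem 3 allows randomization. A coin can be tossed for each eligible pair, and again to decide whether to take the mirror image of the whole allocation, which leaves $\mathscr V$ unchanged. The guarantee holds for every outcome. It is conservative for small trials, where the actual efficiency is easily found from (4) and Theorem 1 or 2.

Neither the ordering of clusters in Theorem 2 nor the improvement in Theorem 1(a) requires a value for $\rho$. Only the positions of the boundaries between tiers do. However, the designs deliberately associate size with tier, so they rely on the assumption in (2) that period and treatment effects are unrelated to size.

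## 6 Extension to closed cohorts and other error structures

The proofs of Theorems 1–3, and of the inequalities in Theorem 4, use only the following properties of $w_i=w(N_i)$:

- $w$ is increasing, with values in $(0,1/T)$;
- $nw(n)$ is strictly convex;
- $n\{1-Tw(n)\}$ is increasing.

In a closed cohort with individual effects of variance $\mu\tau^2$, $w(n)=(n+\mu)/\{\lambda+T(n+\mu)\}$, which has all three properties. The results therefore carry over, with $s(a,b)$ the chord slope of $nw(n)$.

More generally, suppose that

$$V_i=G+N_i^{-1}H, \tag{13}$$

with $G$ positive semi-definite and $H$ positive definite. This includes the decaying correlations of Kasza et al. (2019). Define $\mathscr V$ by (3), with $\Omega_i$ a common multiple of $V_i^{-1}$. In the next result the prescribed integer counts need not be symmetric.

**Theorem 5.** *Under (13), $\mathscr V$ is a concave quadratic in $\pi$, so an optimal design $\pi^*$ can be found by quadratic programming.*

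*(a) For any prescribed counts there is a random allocation with mean $\pi^*$, every realization of which has those counts and efficiency at least*

$$1-(p_C-p_1)^2\sum_{\ell:\,c_\ell>0}C/c_\ell .$$

*(b) With unrestricted counts, some allocation has efficiency at least $1-Tp_C^2$.*

*(c) Under (2), for any prescribed counts, there is a number $\ell_0$ with the following property. If $|\ell-\ell_0|>|\ell'-\ell_0|$, no size which $\pi^*$ places on sequence $\ell'$ lies strictly between two sizes which it places on sequence $\ell$.*

The proof is in Appendix D. Part (c) is the counterpart of the window structure for asymmetric counts.

## 7 Discussion

The form of the optimal designs has a simple explanation. Individuals in small clusters are nearly independent, so they are best used in comparisons between clusters, which the outer sequences provide. Large clusters contribute mainly through comparisons within clusters, and lose least by changing treatment near the middle. A description in terms of $P$ and $K$ captures only part of this effect.

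Some limitations remain. With prescribed counts and $S\ge5$, the intervals in Theorem 1(c) need not be nested, and the windows must then be located by the concave maximization in Theorem 1(b). Under (13) the optimum is computed rather than given by a formula, and the guarantees weaken as $S$ grows. Finally, the cluster sizes are assumed to be known when the trial is planned.

## Appendix A: evaluating $\mathscr V$

The calculation separates information within and between clusters (compare Matthews and Forbes, 2017). Since

$$\Omega_i=p_i(I-J/T)+gv_iJ/T,$$

the components of $m$ orthogonal and parallel to $1_T$ can be optimized separately in (3).

Let $z_\ell=\ell-\frac12(S+1)$. Use subscripts $p$ and $v$ for moments of $z$ when sequence $\ell$ has weight $\sum_ip_i\pi_{i\ell}$ or $\sum_iv_i\pi_{i\ell}$ respectively. With $F_j=\sum_ip_i\sum_{\ell\le j}\pi_{i\ell}$,

$$\mathscr V=\sum_{j=1}^{S-1}F_j(1-F_j)-\frac1T\operatorname{var}_p(z)+\frac gT\operatorname{var}_v(z).$$

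Because $p_i-gv_i=Tq_i$, this is

$$\mathscr V=\sum_jF_j(1-F_j)-\sum_{i,\ell}\pi_{i\ell}q_iz_\ell^2+\frac{\bar z_p^2-g\bar z_v^2}{T}. \tag{A-1}$$

For $r=S-2j>0$ we have $u_r=F_{S-j}-F_j$ and $d_j=1-F_j-F_{S-j}$. Pairing $j$ with $S-j$ gives

$$\sum_jF_j(1-F_j)=\tfrac14(S-1)-\tfrac12\sum_ru_r^2-\tfrac14\sum_jd_j^2 .$$

Next, $z_1^2=\frac14(S-1)^2$ and $z_j^2-z_{j+1}^2=S-2j$, so

$$\sum_{i,\ell}\pi_{i\ell}q_iz_\ell^2=\tfrac14(S-1)^2W-\sum_rrQ_r.$$

Finally, $\bar z_p=\sum_j(\frac12-F_j)=\frac12\sum d_j$, and similarly $\bar z_v=\frac12\sum e_j$. Substitution in (A-1) gives (4). The inequality in (5) follows from $(\sum d_j)^2\le(S-1)\sum d_j^2$.

## Appendix B: designs which maximize $\mathscr V$

### Proof of Theorem 1

**(a)** By Section 2.2 the given design may be taken to be symmetric. Fix $\rho$. Among symmetric designs with the same counts and the same $u_r$, which form a compact set, choose one maximizing $\sum rQ_r$.

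Suppose that tier $j$ holds positive amounts of sizes $a<b$, while a tier $j'>j$ holds a positive amount of size $\gamma a+(1-\gamma)b$, where $0<\gamma<1$. For small $\varepsilon>0$, move amounts $\varepsilon\gamma$ and $\varepsilon(1-\gamma)$ of sizes $a$ and $b$ to tier $j'$. Move an amount $\varepsilon$ of the intermediate size to tier $j$.

This exchange preserves the counts and every $u_r$. Since $nw(n)$ is strictly convex, it increases $Q_r$ whenever the central $r$ sequences include tier $j'$ but not tier $j$. There is at least one such $r$, and the other $Q_r$ are unchanged. This contradicts maximality.

Hence, once tiers $1,\ldots,j-1$ are removed, tier $j$ takes all that remains of every size strictly between its smallest and its largest. After rearranging clusters of equal size, it is a window.

The number of individuals in a window is non-decreasing in its position. It stays constant only while the sizes entering and leaving are equal, in which case the composition of the window is also constant. By induction on $j$, the $u_r$ determine the amount of each size in every tier. This composition does not involve $\rho$, so the same window design is the maximizer for every $\rho$.

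**(b)** The attainable vectors $(u_r)$ form a convex set. The maximum of the linear function $\sum rQ_r$, given $(u_r)$, is concave on this set, because mixtures of designs are designs. Subtracting $\frac12\sum u_r^2$ makes it strictly concave.

An optimal design must have $\mathscr A=0$, must have the unique maximizing $(u_r)$, and must maximize $\sum rQ_r$ given those values. By the argument for (a), it has the stated composition. The converse follows from (4).

**(c)** Consider a single $r$, and regard the central $r$ sequences and the remaining sequences as two tiers. The exchange in (a) shows that $rQ_r-\frac12u_r^2$ is at most the maximum over $t$ of

$$\psi(t)=rQ_r(t)-\tfrac12u_r(t)^2.$$

The function $\psi$ is continuous. For non-integer $t$, with $a=N_{\lceil t\rceil}$ and $b=N_{\lceil t\rceil+n_r}$,

$$\psi'(t)=\frac{b-a}{N}\{u_r(t)-r\,s(a,b)\}.$$

The first factor is non-negative. The second is non-increasing in $t$, since $u_r(t)$ is non-increasing and $s$ increases in both arguments. So $t_r$ maximizes $\psi$, and summing over $r$ gives (8). If the intervals are nested, their successive differences define a window design which attains all the maxima together. ∎

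### Proof of Theorem 2

We first show that

$$\sum_{i:\,rw_i>u_r^*}p_i\ \le\ u_r^*\ \le\sum_{i:\,rw_i\ge u_r^*}p_i. \tag{A-2}$$

If $i$ is the first index with $rw_i>u_r^*$, then (9) forces $p_i+\cdots+p_C\le u_r^*$. This is the left inequality, which is trivial if there is no such index. At an index attaining the maximum in (9), both $rw_i$ and $p_i+\cdots+p_C$ are at least $u_r^*$. This gives the right inequality.

For any design,

$$rQ_r-\tfrac12u_r^2=\tfrac12(u_r^*)^2+\sum_ip_ix_{ir}(rw_i-u_r^*)-\tfrac12(u_r-u_r^*)^2.$$

Together with (4), this proves (11), with $\mathscr V^*$ defined by (10).

The $u_r^*$ lie in $(0,1)$ and are non-decreasing in $r$, so the proposed design exists. It has $\mathscr A=0$ and $u_r=u_r^*$. By (A-2), it has $x_{ir}=1$ when $rw_i>u_r^*$ and $x_{ir}=0$ when $rw_i<u_r^*$. Every term on the right of (11) therefore vanishes. ∎

## Appendix C: bounds on efficiency

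We have $\sum_rr^2=S(S-1)(S-2)/6$. For the symmetric stratified designs with $u_r=r/S$ and $u_r=rW$, (4) therefore gives, respectively,

$$\frac{12\mathscr V}{S-1}=2-WT+\frac2S, \tag{A-3}$$

$$\frac{12\mathscr V}{S-1}=3-3(S-1)W+S(S-2)W^2. \tag{A-4}$$

The first of these designs is cluster-balanced.

### Proof of Theorem 3

Let $\pi^*$ be the optimal window design and $\hat\pi$ the allocation. For $j\le S/2$, let $B_j$ be the part of $(0,C]$ occupied by tiers $1,\ldots,j$ under $\pi^*$.

*Counts.* With prescribed counts, each maximal interval of $B_j$ has even integer length. To see this by induction, restore the deleted parts of the line. Window $j$ becomes $B\setminus B_{j-1}$, where $B$ is an interval which either contains or misses each maximal interval of $B_{j-1}$. The length of $B$ is $2c_j$ plus a sum of even integers, and $B_j=B\cup B_{j-1}$, which proves the claim.

The midpoint rule replaces each such interval $(a,a+2n]$ by $(\hat a,\hat a+2n]$, where $\hat a=\lfloor a+\frac12\rfloor$. This is a run of $n$ odd-numbered and $n$ even-numbered clusters. The first $j$ sequences and the last $j$ sequences thus each receive $c_1+\cdots+c_j$ clusters, so all the counts are met.

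*Changes in $u_r$.* The replacement changes nothing if $a$ is an integer. Otherwise it changes the proportion of individuals in the interval by at most $\frac12(p_{\lceil a\rceil+2n}-p_{\lceil a\rceil})$. The intervals are disjoint and the $p_i$ are ordered, so these bounds sum to at most $\frac12(p_C-p_1)$. In the unrestricted case $B_j$ has the form $(0,a]$, and the change is at most $\frac12p_C$. In both cases

$$|u_r(\hat\pi)-u_r(\pi^*)|\le\delta/2 .$$

*Loss in $\Phi$.* The allocation $\hat\pi$ is zero wherever $\pi^*$ is zero. Hence $\pi^*+\varepsilon(\hat\pi-\pi^*)$ is feasible for small $\varepsilon$ of either sign. As $\pi^*$ maximizes $\Phi$, the derivative in this direction is zero. There are at most $(S-1)/2$ values of $r$, so

$$\Phi(\pi^*)-\Phi(\hat\pi)=\tfrac12\sum_r\{u_r(\hat\pi)-u_r(\pi^*)\}^2\le\tfrac1{16}(S-1)\delta^2 .$$

*Asymmetry.* For $j\le S/2$, $d_j$ is the sum of $(-1)^ip_i$ over the clusters in tiers $1,\ldots,j$. On a run of even length, this sum is at most the last $p_i$ minus the first in absolute value. On an initial run of any length it is at most $p_C$. Thus $|d_j|\le\delta$ in both cases.

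The $v_i$ are also non-decreasing. Since $v_i/p_i$ is non-increasing and $\sum v_i=\sum p_i$, we have $v_1\ge p_1$ and $v_C\le p_C$. Hence $|e_j|\le\delta$ as well, and (5) gives

$$\mathscr A(\hat\pi)\le\tfrac14(S-1)(1+g)\delta^2 .$$

As $1+g=2-WT$, adding the two losses proves the absolute bound. By (A-3), the cluster-balanced and unrestricted optima are at least $(S-1)(1+g)/12$, which gives (12).

*Interchanges.* These alter neither the counts nor $\Phi$. Consider a maximal run of consecutive clusters in tiers $1,\ldots,j$. It consists of complete pairs $\{2h-1,2h\}$, and possibly an unpaired cluster at either end. An unpaired cluster has its partner in another tier, so it is not moved.

Over all runs, the complete pairs contribute at most $p_C-p_1$ to $|d_j|$, whatever their orientation. With prescribed counts each run has even length, so it has either no unpaired ends or two of opposite sign. These contribute at most $p_C-p_1$ in total. In the unrestricted case there is at most one unpaired end, contributing at most $p_C$.

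So $|d_j|\le2\delta$, and likewise $|e_j|\le2\delta$. The relative loss is then at most $12(1+\frac1{16})\delta^2\le13\delta^2$. ∎

### Proof of Theorem 4

*The inequalities.* Put $\omega=WT$ and $\phi(t)=\frac12\{t^2-(t-\omega)_+^2\}$. Since $Q_r\le\min(u_r,\omega)/T$, maximizing over $u_r$ gives

$$rQ_r-\tfrac12u_r^2\le\phi(r/T).$$

The function $\phi$ is non-negative and convex, so $\phi(r/T)$ is at most its average over $[(r-1)/T,(r+1)/T]$. These intervals do not overlap and lie in $[0,x]$, where $x=(S-1)/T$. Therefore

$$\frac{12\mathscr V^*}{S-1}\le U(x):=3-3x\omega+\frac6x\int_0^x\phi(t)\,dt=\begin{cases}3-3x\omega+x^2,&x\le\omega,\\ 3-3\omega^2+\omega^3/x,&x\ge\omega.\end{cases}$$

On both branches $-U'(t)\le\omega(3-2t)$ for $0<t\le1$. Integrating from $x$ to 1 gives

$$\frac{12\mathscr V^*}{S-1}\le3-3\omega^2+\omega^3+2W(1+2/T). \tag{A-5}$$

Taking $\omega=0$ in the definition of $E_1$ shows that $E_1\le\frac23$. Since $T\ge4$, $E_1$ times the right side of (A-5) is at most $2-\omega+2W$, which is less than (A-3).

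Taking $\omega=\frac12$ shows that $E_2\le\frac34$. So $E_2$ times the right side of (A-5) is at most $3-3\omega+\omega^2+W(\frac32+3/T)$. On the other hand, (A-4) equals

$$3-3\omega+\omega^2+W(6-4\omega+3\omega/T)\ \ge\ 3-3\omega+\omega^2+W(2+3/T).$$

This proves both inequalities.

*Sharpness.* Fix $S$ and $\omega\in(0,1)$. Take $\lambda=n$, with $Sn$ clusters of size $n^2$ and $S\lceil n^3(1-\omega)/\omega\rceil$ of size 1, and let $n\to\infty$. The large clusters hold a limiting proportion $\omega$ of the individuals and have $w_i\to1/T$, while the small clusters have $w_i\to0$.

Hence $WT\to\omega$ and $u_r^*\to\min(r/T,\omega)$, so $\mathscr V^*-\mathscr V_0\to\sum_r\phi(r/T)$. As $p_C\to0$, Theorem 3 shows that allocations of whole clusters attain the same limit.

The large clusters are a vanishing fraction of all clusters. Uniformly over cluster-balanced designs, the small clusters therefore contribute $(1-\omega)r/S+o(1)$ to $u_r$. It follows that

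$$rQ_r-\tfrac12u_r^2=\frac rT\Big\{u_r-\frac{(1-\omega)r}{S}\Big\}-\tfrac12u_r^2+o(1)\le r^2\Big\{\frac1{2T^2}-\frac{1-\omega}{ST}\Big\}+o(1).$$

Summing over $r$, every cluster-balanced design has

$$\frac{12\mathscr V}{S-1}\le2-\omega+\frac2S+\frac{S-2}{ST^2}+o(1).$$

Having taken the limit in $n$, let $S\to\infty$. This bound tends to $2-\omega$, and (A-4) tends to $3-3\omega+\omega^2$. By convergence of Riemann sums, $12\mathscr V^*/(S-1)$ tends to $U(1)=3-3\omega^2+\omega^3$. Minimizing each ratio over $\omega$ completes the proof. ∎

## Appendix D: general error structures

### Proof of Theorem 5

Write $\Omega=\sum\Omega_i$ and $\|y\|_M^2=y^TMy$. For any $m$, completing the square in (3) gives

$$\mathscr V(\pi)=L(\pi)-\|\xi(\pi)\|_{\Omega^{-1}}^2,$$

where

$$L(\pi)=\sum_{i,\ell}\pi_{i\ell}\|D_\ell-m\|_{\Omega_i}^2,\qquad \xi(\pi)=\sum_{i,\ell}\pi_{i\ell}\Omega_i(D_\ell-m).$$

Both $L$ and $\xi$ are linear, so $\mathscr V$ is a concave quadratic.

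Now take $m$ to be the minimizer for $\pi^*$, so that $\xi(\pi^*)=0$. The first-order condition for optimality gives $L(\pi)\le L(\pi^*)=\mathscr V(\pi^*)$ for every feasible $\pi$. Equality holds if $\pi$ is zero wherever $\pi^*$ is zero, because small steps from $\pi^*$ both towards and away from $\pi$ are then feasible. For such $\pi$,

$$\mathscr V(\pi^*)-\mathscr V(\pi)=\|\xi(\pi)\|_{\Omega^{-1}}^2. \tag{A-6}$$

In the positive semi-definite order, $\Omega_i$ is non-decreasing in $i$, while $\Omega_i/N_i\propto(N_iG+H)^{-1}$ is non-increasing. Consequently

$$p_1\Omega\preceq\Omega_1\preceq\cdots\preceq\Omega_C\preceq p_C\Omega. \tag{A-7}$$

**(a)** We use rounding by network flows, as in Knuth (1995). Let cluster $i$ send flow $\pi^*_{i\ell}$ to a node $(i,\ell)$. Let that node pass $\sum_{h\ge i}\pi^*_{h\ell}$ to node $(i-1,\ell)$, where $(0,\ell)$ is a sink with demand $c_\ell$.

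Bound each arc by the floor and ceiling of its flow. A flow polytope with integer bounds, supplies and demands has integer vertices. Hence $\pi^*$ is an average of allocations $\hat\pi$ which have the prescribed counts, are zero wherever $\pi^*$ is zero, and satisfy

$$|\eta_{i\ell}|\le1,\qquad\text{where }\ \eta_{i\ell}=\sum_{h\ge i}(\hat\pi_{h\ell}-\pi^*_{h\ell}).$$

Since $\eta_{1\ell}=0$, summation by parts gives

$$M_\ell:=\sum_i(\hat\pi_{i\ell}-\pi^*_{i\ell})\Omega_i=\sum_{i\ge2}\eta_{i\ell}(\Omega_i-\Omega_{i-1}).$$

By (A-7), $-\delta\Omega\preceq M_\ell\preceq\delta\Omega$ with $\delta=p_C-p_1$. Also $\xi(\hat\pi)=\sum_\ell M_\ell(D_\ell-m)$. Summing only over sequences with $c_\ell>0$, the triangle and Cauchy–Schwarz inequalities give

$$\|\xi(\hat\pi)\|^2_{\Omega^{-1}}\le\delta^2\Big(\sum_\ell\|D_\ell-m\|_\Omega\Big)^2\le\delta^2\Big(\sum_\ell\frac C{c_\ell}\Big)\sum_\ell\frac{c_\ell}{C}\|D_\ell-m\|_\Omega^2.$$

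The last sum is $L$ at the feasible design $\pi_{i\ell}=c_\ell/C$, so it is at most $\mathscr V(\pi^*)$. The result follows from (A-6).

**(b)** This part uses the Shapley–Folkman argument (Starr, 1969). Consider the designs which are zero wherever $\pi^*$ is zero and have $\xi=0$. They form a non-empty polytope defined by non-negativity and $C+T$ equations. A vertex has at most $C+T$ positive entries, so it divides at most $T$ clusters between sequences.

Allocate the clusters independently, with the probabilities given by this vertex. Then $\xi(\hat\pi)$ has mean zero and at most $T$ random summands. By independence and (A-7),

$$\mathsf E\,\|\xi(\hat\pi)\|^2_{\Omega^{-1}}\le Tp_C^2\max_\ell\|D_\ell-m\|_\Omega^2\le Tp_C^2\,\mathscr V(\pi^*).$$

The last step holds because $\|D_\ell-m\|^2_\Omega$ is the value of $L$ when all clusters are on sequence $\ell$. Some realization is no larger than the mean, and (A-6) applies to it.

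**(c)** Under (2), with $\ell_0=1_T^Tm$,

$$\|D_\ell-m\|^2_{\Omega_i}=p_i\|D_\ell-m\|_I^2-q_i(\ell-\ell_0)^2.$$

If the assertion failed, the exchange of Appendix B could be applied to sequences $\ell$ and $\ell'$. It would preserve their counts and proportions of individuals, while transferring a positive amount of $\sum_i q_i\pi_{i\ell}$ to sequence $\ell'$. This would increase $L$, which is impossible because $\pi^*$ maximizes $L$. ∎
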